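# How far radial smoothness can replace the Lipschitz condition in ψ-regression for functional ergodic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study ψ-regression at a fixed point $x$ when smoothness is imposed only on averages over spheres centred at $x$. We assume that the conditional small ball probabilities at $x$ are comparable to the unconditional ones, and that the covariate law is nondegenerate on these spheres. For every strong mixing rate tending to zero, we give a necessary and sufficient condition for the kernel M-estimator to be asymptotically normal throughout the model class. When the laws on spheres have no atoms, we also determine the minimax rate in probability, with a lower bound for all estimators under Gaussian errors. Under ergodicity alone, radial smoothness does not improve this rate. An example shows that the central limit theorem of Benziadi, Gheriballah and Laksaci (2016) needs an additional hypothesis.

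**Keywords:** Functional data, ergodic data, robust regression, strong mixing, minimax lower bound.

## 1 Introduction

Kernel regression on a functional covariate is usually analysed under a Lipschitz or Hölder condition (Ferraty and Vieu (2006)). Ferraty *et al.* (2007) observed that less is needed for independent data. It suffices that the mean of the regression function over the sphere of radius $s$ around $x$ be differentiable at $s=0$. The bias at bandwidth $h$ is then $O(h)$, however poor the modulus of continuity. We call such a condition *radial smoothness*.

Robust versions of the estimator were studied by Azzedine *et al.* (2008) and Attouch *et al.* (2009). For dependent curves, asymptotic normality was obtained by Masry (2005), Delsol (2009) and Attouch *et al.* (2010), with summable mixing coefficients. Laïb and Louani (2010) replaced mixing by ergodicity, martingale difference errors and conditions on conditional small ball probabilities. In that setting the radial condition can be imposed conditionally on the past, as in Krebs (2019).

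Benziadi, Gheriballah and Laksaci (2016), cited below as BGL, propose a stronger statement. They use the *unconditional* radial condition in place of the Lipschitz condition, and their only quantitative assumption on the dependence of the covariates concerns the distances $d(x,X_i)$. However, their display (9) averages over a sphere inside a conditional expectation given the past. This step can fail, because the past may favour one part of a sphere while carrying no information on its radius.

Our aim is to find exactly how much of their proposal can be achieved. Let $\phi(h)$ be the small ball probability, $\omega$ the modulus of continuity at $x$, and $a_k$ a bound on the mixing coefficients. The dependence enters through one number,

$$\rho_n=\frac{m_n}{n},\qquad m_n=\min\Big\{m\ge1:\ n\sum_{k=0}^{m-1}a_k\le m^2\Big\}.\tag{1}$$

Under the hypotheses of Section 3, which include conditional small ball probabilities comparable to $\phi$ and nondegeneracy on spheres, we prove the following.

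- If $a_k\to0$, asymptotic normality holds throughout the class if and only if $n\phi(h)\omega(h)^2\rho_n^2\to0$.
- If $a_k\to0$, $\phi(h)\asymp h^\gamma$ and no modulus is prescribed, the undersmoothed limit theorem of BGL holds throughout the class if and only if $a_k=O(k^{-1/(1+\gamma)})$. This rate is not summable.
- If the laws on spheres have no atoms, the minimax rate under radial smoothness is $\inf_h\{h+\rho_n\omega(h)+(n\phi(h))^{-1/2}\}$, even when the law of $X$ is known.

In all our negative results, each distance $d(x,X_i)$ is independent of the past.

The closest lower bounds that we know, those of Mas (2012) and Chowdhury and Chaudhuri (2016), concern independent data and smoothness of Hölder type. Delattre and Gaïffas (2011) give upper bounds under such smoothness with martingale errors. Mielniczuk and Wu (2004) study how long memory alters the limit law of kernel estimators in linear process models.

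Several of our tools are classical. Long sojourns were used to show the sharpness of mixing conditions by Davydov (1973) and Doukhan *et al.* (1994); see also Rio (2017). We generate them by an infinite server queue, as in Cox (1984). The scale $m_n$ is an analogue of the $K$-function of Klass (1980). Hiding a partition by making it fine and random is a device found in Robins and Ritov (1997).

Section 2 describes the model, Section 3 lists the hypotheses, and Section 4 contains the results. Special cases and applications follow in Sections 5 and 6. Three lemmas are proved in the Appendix.

## 2 The model and its estimate

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable semi-metric space. Fix $x\in\mathcal F$ and a score $\psi(y,t)$ that is continuous and nonincreasing in $t$. Put

$$\Psi(u,t)=\mathbb E[\psi(Y_1,t)\mid X_1=u],\qquad \lambda_2(u,t)=\mathbb E[\psi^2(Y_1,t)\mid X_1=u].$$

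The parameter $\theta_x$ is the zero of $\Psi(x,\cdot)$. With $D_i=d(x,X_i)$ and $K_i=K(D_i/h)$, the estimator $\widehat\theta_x$ is any measurably chosen zero of

$$H_n(t)=\sum_{i=1}^nK_i\,\psi(Y_i,t).$$

It is set to $0$ if there is no zero. Radial smoothness concerns the function

$$\Phi(s)=\mathbb E[\Psi(X_1,\theta_x)\mid D_1=s].$$

Hypothesis (H2)(iii) of BGL implies $\Phi(s)=O(s)$. The most favourable case is $\Phi\equiv0$.

## 3 Notations, hypotheses and comments

Let $\mathfrak F_i=\sigma((X_j,Y_j),j\le i)$ and $\mathfrak G_i=\mathfrak F_i\vee\sigma(X_{i+1})$. The law $\mu$ of $X_1$ is fixed. We assume that $\phi(r)=\mathbb P(D_1<r)$ is continuous on $[0,\infty)$ and positive for $r>0$, and we write $N=n\phi(h)$. The strong mixing coefficients of $(X_i)$ are denoted by $\alpha(k)$. The letters $c,C$ denote positive constants that may change from line to line.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ that vanishes exactly at $0$. A *rate* is a nonincreasing sequence $a_k\ge0$ with $a_0=1$.

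Put $V(m)=\sum_{k<m}a_k$, so that $V(m)/m$ is nonincreasing. The minimality of $m_n$ in (1) gives

$$n^{-1/2}\le\rho_n\le1,\qquad \frac{\rho_n}4\le\frac{V(m_n)}{m_n}\le\rho_n,\qquad a_k\le\rho_n\ \text{ for }k\ge m_n.\tag{2}$$

Also $\rho_n\to0$ if $a_k\to0$. Fix a modulus, a rate, and constants $C_0\ge1$ and $r_0\in(0,1]$.

**(A1)** The process is ergodic, $\alpha(k)\le a_k$ for $k\ge1$, and for all $r>0$,
$$C_0^{-1}\phi(r)\le\mathbb P(D_i<r\mid\mathfrak F_{i-1})\le C_0\phi(r)\quad\text{a.s.}$$

**(A2)** $|\Psi(u,\theta_x)|\le\omega(d(x,u))$ whenever $d(x,u)\le r_0$.

**(A3)** The conditional law of $Y_i$ given $\mathfrak G_{i-1}$ depends only on $X_i$.

**(A4)** For $d(x,u)\le r_0$ and $|t-\theta_x|\le r_0$,
$$C_0^{-1}\le-\partial_t\Psi(u,t)\le C_0,\qquad \mathbb E[|\psi(Y_1,t)|^3\mid X_1=u]\le C_0.$$
The functions $\partial_t\Psi$ and $\lambda_2$ are continuous at $(x,\theta_x)$, and $\lambda_2(x,\theta_x)>0$.

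**(A5)** The kernel $K:[0,\infty)\to[0,1]$ is nonincreasing and vanishes on $[1,\infty)$. For $h\le r_0$, we have $\mathbb E[(D_1/h)K_1]\ge C_0^{-1}\phi(h)$.

The negative results use one of two nondegeneracy conditions on $\mu$.

**(D1)** There is a measurable $g:\mathcal F\to[-1,1]$ such that $\mathbb E[g(X_1)\mid D_1]=0$, and $\mathbb E[g^2(X_1)\mid D_1]\ge c$ on $\{D_1<r_0\}$.

**(D2)** There is a measurable $U:\mathcal F\to[0,1)$ such that $U(X_1)$ is uniform and independent of $D_1$.

Our examples belong to a narrow class. Fix an odd, nondecreasing, nonconstant, 1-Lipschitz function $\psi_0$, such as the identity, Huber's score or $\tanh$. A *Gaussian error model* is a stationary process with $X_1\sim\mu$ and $\psi(y,t)=\psi_0(y-t)$ such that:

- $Y_i=\theta(X_i)+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the covariates;
- $|\theta(u)-\theta(x)|\le\omega(d(x,u))$ for all $u$;
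- $D_i$ is independent of $\mathfrak F_{i-1}$;
- the $\beta$-mixing coefficients of $(X_i,Y_i)$ are at most $a_k$ and tend to zero.

In such a model $\Psi(u,t)=\Lambda(\theta(u)-t)$, where $\Lambda(y)=\mathbb E\psi_0(\varepsilon_1+y)$ is odd and smooth. There is $\kappa>0$ such that $\kappa\le\Lambda'\le1$ on $[-2,2]$. Hence $\theta_x=\theta(x)$, and (A1)–(A4) hold once $C_0$ exceeds a constant depending on $\psi_0$. We take $C_0$ that large.

*Comments on the hypotheses.* The choice $a_k\equiv1$ imposes no mixing. The comparability in (A1) is not implied by (H1) of BGL, and it is a restriction on our positive results. Our examples satisfy (H1) in its strongest form, since the conditional and unconditional small ball probabilities coincide.

Condition (A5) implies $\mathbb EK_1\asymp\mathbb EK_1^2\asymp\phi(h)$. For suitable constants, it holds if $\phi(h)\asymp h^\gamma$ and $K>0$ on $[0,1)$. It also holds if $-\log\phi(h)\sim Ch^{-\gamma}$ and $K(1-)>0$.

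Condition (D2) implies (D1). In a Polish space, (D2) holds whenever the conditional laws of $X_1$ given $D_1$ have no atoms: embed the space measurably in $\mathbb R$ and apply the conditional distribution function. This covers densities on Euclidean spaces of dimension at least two, and Gaussian laws of rank at least two on a Hilbert space. Condition (D1) also covers laws on $\mathbb R$ that are symmetric about $x$.

## 4 Results

For small $h$, let $\theta_{x,h}$ be the zero of $t\mapsto\mathbb E[K_1\Psi(X_1,t)]$. This function equals $\mathbb E[K_1\Phi(D_1)]$ at $\theta_x$. So by (A2) and (A4) the zero exists, and

$$|\theta_{x,h}-\theta_x|\le C_0\sup_{s<h}|\Phi(s)|\le C_0\,\omega(h).\tag{3}$$

Put $\Gamma=-\partial_t\Psi(x,\theta_x)$ and

$$s_n^2=n\lambda_2(x,\theta_x)\,\mathbb EK_1^2,\qquad \sigma_n=\frac{s_n}{n\Gamma\,\mathbb EK_1}\asymp N^{-1/2}.$$

Under the hypotheses of BGL, $\sigma_n$ is asymptotically equivalent to their normalization.

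**Theorem 1.** *Assume (A5), $a_k\to0$, $h\to0$ and $n\phi(h)\to\infty$.*

*(i) If*
$$n\phi(h)\,\omega(h)^2\rho_n^2\to0,\tag{4}$$
*then every model satisfying (A1)–(A4) has*
$$(\widehat\theta_x-\theta_{x,h})/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{5}$$

*(ii) Under (D1), there is a single Gaussian error model with $\Phi\equiv0$ in which (5) fails for every such bandwidth sequence violating (4).*

BGL prescribe no modulus, and they remove the bias by undersmoothing. The next statement gives the exact range of validity of that procedure in our setting. Let $h_n^*$ solve $nh^2\phi(h)=1$.

**Corollary 1.** *Assume (A5), (D1) and $a_k\to0$. Consider all models satisfying (A1), (A3) and (A4) for which $\Psi(\cdot,\theta_x)$ is continuous at $x$ and $\Phi(s)=O(s)$. The convergence*
$$(\widehat\theta_x-\theta_x)/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1)$$
*holds for all these models and all bandwidths with $n\phi(h)\to\infty$ and $nh^2\phi(h)\to0$ if and only if $\rho_n=O(h_n^*)$.*

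The second theorem shows that no other estimator avoids the loss uniformly over the class. For $b\ge0$, put

$$e(h)=\min\{bh,\omega(h)\},\qquad r_n=\min_{0<h\le r_0}\Big\{e(h)+\rho_n\omega(h)+\frac1{\sqrt{n\phi(h)}}\Big\}.\tag{6}$$

**Theorem 2.** *Let $(a_k)$ be any rate.*

*(i) Assume (A1)–(A5) and $|\Phi(s)|\le bs$ for $s\le r_0$. With a bandwidth attaining (6),*
$$\mathbb P(|\widehat\theta_x-\theta_x|>t\,r_n)\le C/t\qquad\text{for }0<t\le r_0/r_n,$$
*where $C$ depends only on $C_0$.*

*(ii) Assume (D2). For every $\epsilon>0$ there is $c>0$ such that, for all $n$,*
$$\inf_{T_n}\ \sup\ \mathbb P(|T_n-\theta_x|\ge c\,r_n)\ge\tfrac12-\epsilon.$$
*The infimum is over all estimators based on $(X_i,Y_i)_{1\le i\le n}$, which may depend on $\mu$. The supremum is over Gaussian error models with $|\Phi(s)|\le bs$. The constant $c$ depends only on $\epsilon$, $\kappa$, $\omega(r_0)$ and $\phi(r_0)$.*

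The proofs rest on three lemmas. The first controls local sums. Its main feature is that the dependence term $N\rho_n$ carries the full factor $\phi(h)$.

**Lemma 1.** *Assume (A1). Let $f$ be measurable, with $|f|\le1$ and $f(u)=0$ for $d(x,u)\ge h$. Then for all $t>0$,*
$$\mathbb P\Big(\Big|\sum_{i=1}^n\big(f(X_i)-\mathbb Ef(X_i)\big)\Big|>t(\sqrt N+N\rho_n)\Big)\le\frac Ct,$$
*where $C$ depends only on $C_0$.*

The second supplies a binary process whose mean is hard to estimate.

**Lemma 2.** *Let $a_k\to0$. There are laws $P,P_1,P_2,\dots$ of a stationary $\{0,1\}$-valued process $(S_i)$, all with $\beta$-mixing coefficients at most $a_k$, whose means $p,p_1,p_2,\dots$ are less than $1$ and which satisfy:*

*(a) $V(m)/(6m)\le p-p_m\le V(m)/(4m)$;*

*(b) for the laws of $(S_1,\dots,S_n)$,*
$$\int\Big(\frac{dP_m}{dP}\Big)^2dP\le\exp\Big\{\frac{(n+m)V(m)}{4m^2}\Big\};$$

*(c) $P(\bar S_n\le p-\rho_n/48)\ge c$ for all large $n$, where $\bar S_n=n^{-1}\sum_{i=1}^nS_i$.*

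The third hides this process in the positions of the covariates on their spheres. Let $(S_i)$ be a stationary binary process with mean $p<1$, and let $A$ satisfy $\mu(A\mid D_1)=p$. The *design driven by $(S,A)$* draws the $X_i$ independently given $S$, from $\mu(\cdot\mid A)$ if $S_i=1$ and from $\mu(\cdot\mid A^c)$ if $S_i=0$.

**Lemma 3.** *Assume (D2). Given $n$, $\epsilon>0$ and such a process $S$, there is a random set $A$, independent of $S$, with the following properties. Every realization satisfies $\mu(A\mid D_1)=p$. After averaging over $A$, the law of $(S_i,X_i)_{1\le i\le n}$ in the driven design is within $\epsilon$, in total variation, of the law under which the $X_i$ are i.i.d. with law $\mu$ and independent of $S$.*

**Proof of Theorem 1.** Write

$$H_n(t)=M_n(t)+G_n(t)+n\mathbb E[K_1\Psi(X_1,t)],\tag{7}$$

where

$$M_n(t)=\sum_{i=1}^nK_i\{\psi(Y_i,t)-\Psi(X_i,t)\},\qquad G_n(t)=\sum_{i=1}^n\{K_i\Psi(X_i,t)-\mathbb E[K_1\Psi(X_1,t)]\}.$$

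Fix $z\in\mathbb R$ and let $t_n=\theta_{x,h}+z\sigma_n$, which tends to $\theta_x$. By (A4), the last term of (7) at $t_n$ equals $-(z+o(1))s_n$.

By (A3), $M_n(t_n)$ is a sum of martingale differences for $(\mathfrak G_i)$. Their conditional variances add up to $(\lambda_2(x,\theta_x)+o(1))\sum K_i^2$. Since $\rho_n\to0$, Lemma 1 shows that this is $s_n^2(1+o_P(1))$. Their third absolute moments add up to $O(N)=o(s_n^3)$. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) gives $M_n(t_n)/s_n\to\mathcal N(0,1)$ in law.

On the ball of radius $h$ we have $|\Psi(\cdot,t_n)-\Psi(\cdot,\theta_{x,h})|\le C_0|z|\sigma_n$. Lemma 1 therefore gives

$$G_n(t_n)-G_n(\theta_{x,h})=O_P(1+\sqrt N\rho_n)=o_P(s_n).$$

With $W_n=G_n(\theta_{x,h})/s_n$, we obtain

$$H_n(t_n)/s_n=M_n(t_n)/s_n+W_n-z+o_P(1).\tag{8}$$

Moreover, whenever $H_n$ has a zero, monotonicity gives

$$\{H_n(t_n)<0\}\subset\{\widehat\theta_x\le t_n\}\subset\{H_n(t_n)\le0\}.\tag{9}$$

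*(i)* By (A2), (A4) and (3), $|\Psi(\cdot,\theta_{x,h})|\le C\omega(h)$ on the ball. Lemma 1 and (4) give
$$W_n=O_P\big(\omega(h)(1+\sqrt N\rho_n)\big)=o_P(1).$$
Taking $z$ large and of either sign in (8) shows that $H_n$ has a zero with probability tending to one. Now (8) and (9) prove (5).

*(ii)* Let $S$ have the law $P$ of Lemma 2. Given $S$, draw the $X_i$ independently from

$$\{1+\tfrac12(S_i-p)g(u)\}\,\mu(du).$$

The marginal law of $X_i$ is $\mu$. By (D1), $D_i$ has distribution function $\phi$ given $S$ and the past. Define

$$\theta(u)=\Lambda^{-1}\big(\kappa\,\omega(d(x,u))\,g(u)\big)$$

and add independent standard normal errors. Each observation is a function of $S_i$ and of the $i$th term of an independent i.i.d. sequence, so the mixing bound is inherited from $S$. This is a Gaussian error model with $\Phi\equiv0$ and $\theta_{x,h}=\theta_x=0$. The function $H_n$ always has a zero, since $\psi_0$ takes both signs.

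Given the covariates, $W_n$ is fixed and the terms of $M_n(t_n)$ are independent. Let $F$ be the standard normal distribution function. The Berry–Esseen inequality, applied conditionally, together with (8) and (9) yields

$$\mathbb P(\widehat\theta_x\le z\sigma_n)=\mathbb EF(z-W_n)+o(1).\tag{10}$$

If (5) holds, then the sum of $W_n$ and an independent standard normal variable converges in law to $\mathcal N(0,1)$. Characteristic functions then show that $W_n\to0$ in probability.

Here $W_n=\kappa s_n^{-1}\sum K_i\omega(D_i)g(X_i)$. Its conditional variance given $S$ is $O(\omega(h)^2)$, so

$$W_n=\frac{\kappa n}{2s_n}\,\mathbb E[K_1\omega(D_1)g^2(X_1)]\,(\bar S_n-p)+o_P(1).$$

Concavity gives $\omega(D_1)\ge(D_1/h)\omega(h)$ when $D_1<h$. By (D1) and (A5), the coefficient of $\bar S_n-p$ is therefore at least $c\sqrt N\omega(h)$. Lemma 2(c) now shows that $W_n\to0$ in probability forces (4). ∎

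**Proof of Corollary 1.** Suppose that $\rho_n=O(h_n^*)$. An admissible bandwidth eventually satisfies $h\le h_n^*$, so $N\le(h_n^*)^{-2}$ and $N\rho_n^2=O(1)$. After reducing $r_0$, continuity provides a modulus satisfying (A2). Thus (4) holds. Finally, (3) gives $\theta_{x,h}-\theta_x=O(h)=o(\sigma_n)$.

Conversely, suppose that $\rho_n/h_n^*\to\infty$ along a subsequence. For large $n$, choose $h_n\le h_n^*$ with $N=1/(\rho_nh_n^*)$ on the subsequence and $N=1/h_n^*$ elsewhere. Then $N\to\infty$ and $Nh_n^2\to0$.

On the subsequence $h_n^*/\rho_n\to0$. Taking a concave majorant, we find a modulus with $\omega(h_n)^2\ge h_n^*/\rho_n$ for its large terms. For these terms $N\omega(h_n)^2\rho_n^2\ge1$, and Theorem 1(ii) applies. ∎

**Proof of Theorem 2.** *(i)* We may assume that $t$ exceeds a large constant. Put $\delta=tr_n\le r_0$, and note that $N\ge t^2$.

Since $K$ is nonincreasing, (A1) and (A5) give $\sum\mathbb E[K_i\mid\mathfrak F_{i-1}]\ge N/C_0^2$. The difference between this sum and $\sum K_i$ is a martingale with variance at most $N$. Hence $\sum K_i\ge N/(2C_0^2)$, except with probability $C/t^2$. On this event, (A4) gives

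$$H_n(\theta_x+\delta)\le M_n(\theta_x+\delta)+G_n(\theta_x)+Ne(h)-\frac{N\delta}{2C_0^3}.$$

Each of the first three terms is at most $N\delta/(8C_0^3)$, except with probability $C/t$. For the first, use $\mathbb EM_n^2\le CN$. For the second, use Lemma 1 and $\omega(h)(\sqrt N+N\rho_n)\le Nr_n$. For the third, use $e(h)\le r_n$.

Thus $H_n(\theta_x+\delta)<0$, and by symmetry $H_n(\theta_x-\delta)>0$, except with probability $C/t$. This proves (i).

*(ii)* Put $B(h)=e(h)+\rho_n\omega(h)$. There is $h\le r_0$ such that

$$n\phi(h)B(h)^2\le1,\qquad r_n\le CB(h).\tag{11}$$

Indeed, if equality in the first inequality is possible for some $h\le r_0$, take that $h$. Otherwise take $h=r_0$ and use $B(r_0)\ge n^{-1/2}\omega(r_0)$.

We use Le Cam's method (Tsybakov (2009), Chapter 2). Suppose two mixtures of models each have a constant value of $\theta_x$, these values differ by $\Delta$, and the laws of the data are at total variation distance at most $2\epsilon$. Then every estimator errs by at least $\Delta/2$ with probability at least $1/2-\epsilon$ in one of the models. Below, $R$ is a large integer depending only on $\epsilon$ and $\kappa$.

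*First case: $e(h)\ge B(h)/2$.* Take independent covariates, and compare $\theta\equiv0$ with
$$\theta(u)=R^{-1}\{e(h)-e(d(x,u))\}_+.$$
Both models belong to the class. By (11), their Kullback–Leibler divergence is at most $R^{-2}$, while $\Delta\ge B(h)/(2R)$. Pinsker's inequality concludes this case.

*Second case: $\rho_n\omega(h)\ge B(h)/2$.* Replace $a_k$ by $0$ for $k\ge m_n$, and apply Lemma 2 with $m=Rm_n$. Then $V(m)=V(m_n)$. By (2) and Lemma 2(a),(b),

$$\frac{\rho_n}{24R}\le p-p_m\le\frac{\rho_n}{4R},\qquad \mathrm{KL}(P_m,P)\le\frac1R,\tag{12}$$

where the divergence concerns $(S_1,\dots,S_n)$.

For $w,q\in[0,1]$, let $v(w,q)\in[0,w]$ be the solution $v$ of

$$q\Lambda(w-v)+(1-q)\Lambda(-v)=0.$$

Implicit differentiation gives

$$\kappa w\le\partial_qv\le w/\kappa,\qquad 0\le\partial_wv\le1.\tag{13}$$

Put $w(s)=\omega(\min\{s,h\})$ and

$$f_q(s,j)=v(w(h),q)-v(w(s),q)+j\,w(s),\qquad j\in\{0,1\}.$$

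For $q=p$ let $S$ have law $P$, and for $q=p_m$ let it have law $P_m$. In each case take the design driven by $(S,A)$, with $A$ from Lemma 3 at accuracy $\epsilon/2$. Use the regression function

$$\theta(u)=f_q\big(d(x,u),\mathbb 1_A(u)\big)$$

and independent standard normal errors.

For every realization of $A$, the marginal law is $\mu$, $D_i$ is independent of the past, and the mixing bound is inherited from $S$. Moreover $\theta_x=v(w(h),q)$ and, with $s=d(x,u)$,
$$\theta(u)-\theta_x=\mathbb 1_A(u)w(s)-v(w(s),q).$$
This is at most $\omega(s)$ in absolute value, and the definition of $v$ gives $\Phi\equiv0$. So all these models belong to the class. By (12) and (13), the two values of $\theta_x$ differ by

$$\Delta\ge\kappa\,\omega(h)\rho_n/(24R)\ge c\,r_n.$$

In these models $Y_i=f_q(D_i,S_i)+\varepsilon_i$. Let $Q_q$ be the law of $(S_i,X_i,Y_i)_{1\le i\le n}$ given by the same equation, but with i.i.d. covariates independent of $S$. By Lemma 3, the mixture over $A$ is within $\epsilon/2$ of $Q_q$.

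The functions $f_p$ and $f_{p_m}$ agree for $s\ge h$. By (13), they differ by at most $\omega(h)(p-p_m)/\kappa$ elsewhere. The chain rule, (11) and (12) give

$$\mathrm{KL}(Q_{p_m},Q_p)\le\frac1R+\frac{n\phi(h)}2\Big(\frac{\omega(h)\rho_n}{4R\kappa}\Big)^2\le\frac1R+\frac1{\kappa^2R^2}.$$

For large $R$, Pinsker's inequality puts $Q_p$ and $Q_{p_m}$ within $\epsilon$. The two mixtures are then within $2\epsilon$, as required. ∎

## 5 Some special cases

**(i) The independent and the ergodic cases.** If $\sum a_k<\infty$, then $\rho_n\asymp n^{-1/2}$, and the middle term of (6) is absorbed by the last. For $b=0$ the rate is $n^{-1/2}$.

If $a_k\equiv1$, then $\rho_n=1$ and
$$r_n\asymp\min_{h\le r_0}\{\omega(h)+(n\phi(h))^{-1/2}\}$$
for every $b$. Thus, under (D2) and ergodicity alone, even the knowledge that $\Phi\equiv0$ does not improve the minimax rate.

**(ii) The fractal case.** Suppose that $\phi(h)\asymp h^\gamma$. Then $h_n^*\asymp n^{-1/(2+\gamma)}$, and the criterion of Corollary 1 becomes

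$$a_k=O\big(k^{-1/(1+\gamma)}\big).$$

Sufficiency follows by substitution in (1). For necessity, use the last inequality of (2) with $n=\lfloor ck^{(2+\gamma)/(1+\gamma)}\rfloor$ and $c$ small.

Now let $b>0$, $\omega(s)=\min\{1,s^\beta\}$ and $a_k=(1+k)^{-\nu}$, with $\beta,\nu\in(0,1)$. Then $\rho_n\asymp n^{-\nu/(1+\nu)}$ and

$$r_n\asymp n^{-\frac1{2+\gamma}}+n^{-\frac{\beta+\gamma\nu/(1+\nu)}{2\beta+\gamma}}.$$

Under (D2), the rate for independent data is therefore attainable if and only if $\nu\ge(1-\beta)/(1+\beta+\gamma)$.

**(iii) The exponential case.** Suppose that $-\log\phi(h)\sim Ch^{-\gamma}$. Brownian motion in $L^2[0,1]$ at $x=0$ is an example, with $\gamma=2$. Here $h_n^*\asymp(\log n)^{-1/\gamma}$. By (1) and the bound $a_n\le\rho_n$, the criterion of Corollary 1 is $a_k=O((\log k)^{-1/\gamma})$.

With $b$ and $\omega$ as in (ii), and $a_k\asymp(\log k)^{-\nu}$ for some $\nu>0$,

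$$r_n\asymp(\log n)^{-1/\gamma}+(\log n)^{-\nu-\beta/\gamma}.$$

**(iv) The real case.** Let $\mu$ be uniform on $[-1,1]$ and let $x=0$. In Theorem 1(ii), take

$$g=\operatorname{sign},\quad\psi_0=\tanh,\quad K(s)=(1-s)_+,\quad\omega(s)=\min\{1,s^{2/3}\},\quad a_k=(1+k)^{-1/19}.$$

The score is bounded by $1$ and strictly monotone, and each distance is independent of the past. The radial function of BGL is

$$\tfrac12\{\Lambda(\theta(s)-z)+\Lambda(-\theta(s)-z)\}-\Lambda(-z)=O(s^{4/3}),$$

so its derivative at $s=0$ vanishes for every $z$. Their hypotheses (H1)–(H6) all hold.

For $h=n^{-3/8}$ we have $nh^2\phi(h)\to0$, so their bias term is $o(\sigma_n)$. But the left side of (4) has order $n^{1/40}$. Hence Theorem 1 and Corollary 1 of BGL do not hold as stated.

*Remark.* The regression functions in Theorem 2(ii) are irregular away from $x$. If only $\phi$ is prescribed, and not $\mu$, the same lower bound holds on $\mathbb R$ with globally regular functions. Take $x=0$, $A=(0,\infty)$ and $X_i=(2S_i-1)D_i$, with i.i.d. $D_i$ independent of $S$. The divergence bound applies directly to $(S_i,D_i,Y_i)$, so Lemma 3 is not needed. By (13) and concavity, $|\theta(u)-\theta(u')|\le2\omega(|u-u'|)$ for all $u,u'$.

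## 6 Some applications

### 6.1 Confidence intervals

In the model of Theorem 1(ii), formula (10) shows that the interval $\widehat\theta_x\pm z\sigma_n$ has coverage

$$\mathbb E[F(z-W_n)-F(-z-W_n)]+o(1).$$

The integrand is strictly decreasing in $|W_n|$. Whenever (4) fails, the lower limit of the coverage is therefore below the nominal level, although $\Phi\equiv0$ and $\sigma_n$ is known.

Theorem 2(ii) also limits every other construction. Suppose an interval has coverage at least $1-\zeta>1/2$ throughout that class. Applying the theorem to its midpoint shows that, in some model, its length is at least $2cr_n$ with probability at least $1/2-\zeta-\epsilon$.

### 6.2 Choice of the bandwidth

The selection rule of BGL uses the radial bias and the asymptotic variance. Both are determined by the law of one observation, so the rule cannot detect the term $\rho_n\omega(h)$. In the Hölder setting of Section 5(ii), the minimum in (6) is attained at

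$$h\asymp\min\Big\{n^{-1/(2+\gamma)},\ (n\rho_n^2)^{-1/(2\beta+\gamma)}\Big\}.$$

Slower mixing thus calls for a smaller bandwidth. It leaves the order of the number of observations in the ball unchanged, but weakens the cancellation between different parts of each sphere.

## References

[1] Attouch, M., Laksaci, A. and Ould Saïd, E. (2009). Asymptotic distribution of robust estimator for functional nonparametric models. *Comm. Statist. Theory Methods* **38**, 1317–1335.

[2] Attouch, M., Laksaci, A. and Ould Saïd, E. (2010). Asymptotic normality of a robust estimator of the regression function for functional time series data. *J. Korean Statist. Soc.* **39**, 489–500.

[3] Azzedine, N., Laksaci, A. and Ould Saïd, E. (2008). On robust nonparametric regression estimation for a functional regressor. *Statist. Probab. Lett.* **78**, 3216–3221.

[4] Benziadi, F., Gheriballah, A. and Laksaci, A. (2016). Asymptotic normality of kernel estimator of ψ-regression function for functional ergodic data. *New Trends Math. Sci.* **4**.

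[5] Chowdhury, J. and Chaudhuri, P. (2016). Convergence rates for kernel regression in infinite dimensional spaces. arXiv:1610.09957.

[6] Cox, D. R. (1984). Long-range dependence: a review. In *Statistics: An Appraisal*, Iowa State University Press, 55–74.

[7] Davydov, Yu. A. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.* **18**, 312–328.

[8] Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* **121**, 2899–2924.

[9] Delsol, L. (2009). Advances on asymptotic normality in non-parametric functional time series analysis. *Statistics* **43**, 13–33.

[10] Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30**, 63–82.

[11] Ferraty, F., Mas, A. and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects. *Aust. N. Z. J. Stat.* **49**, 267–286.

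[12] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis.* Springer.

[13] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

[14] Klass, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* **8**, 350–367.

[15] Krebs, J. T. N. (2019). The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions. *J. Multivariate Anal.* **173**; arXiv:1806.10196.

[16] Laïb, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. *J. Multivariate Anal.* **101**, 2266–2281.

[17] Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* **6**, 1745–1778.

[18] Masry, E. (2005). Nonparametric regression estimation for dependent functional data: asymptotic normality. *Stochastic Process. Appl.* **115**, 155–177.

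[19] Mielniczuk, J. and Wu, W. B. (2004). On random-design model with dependent errors. *Statist. Sinica* **14**, 1105–1126.

[20] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer.

[21] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16**, 285–319.

[22] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[23] Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. *Theory Probab. Appl.* **4**, 178–197.

## 7 Appendix

**Proof of Lemma 1.** We use two classical inequalities (Volkonskii and Rozanov (1959); Rio (2017)). Let $\xi_1,\dots,\xi_k$ have modulus at most $1$ and depend on successive blocks of covariates separated by lags of at least $\ell$. Then

$$\Big|\mathbb E\prod_j\xi_j-\prod_j\mathbb E\xi_j\Big|\le16(k-1)\alpha(\ell).\tag{14}$$

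For two real variables, the constant $16$ may be replaced by $4$.

*Step 1: separated blocks.* Let $q=\min\{1,C_0\phi(h)\}$. For a block $I$ of $\ell$ consecutive indices, let $T_I=\sum_{i\in I}f(X_i)$, and let $N_I$ count the $i\in I$ with $D_i<h$. Then $|T_I|\le N_I$. Successive conditioning in (A1) gives

$$\mathbb EN_I^2\le q\ell+(q\ell)^2,\qquad \mathbb Ee^{N_I}\le e^{2q\ell}.$$

Since $y_+^2\le e^y$, truncating $T_I$ to $[-3q\ell,3q\ell]$ changes it by at most $e^{-q\ell/2}$ in $L^2$. If $q\ell\ge1/2$, we also have $\|T_I\|_2\le2q\ell$.

Let $c_j(\ell)=\operatorname{Cov}(T_I,T_{I+j\ell})$. Applying the covariance inequality to the truncated sums, we get

$$|c_j(\ell)|\le36(q\ell)^2a_\ell+4q\ell\,e^{-q\ell/2}\qquad(j\ge2,\ q\ell\ge1/2).\tag{15}$$

*Step 2: the variance of a block.* Stationarity gives

$$c_0(2\ell)=2c_0(\ell)+2c_1(\ell),\qquad c_1(2\ell)=c_1(\ell)+2c_2(\ell)+c_3(\ell).$$

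Put $u(\ell)=\{c_0(\ell)+2|c_1(\ell)|\}/\ell$. If $q\ell\le1$, then $u(\ell)\le3c_0(\ell)/\ell\le6q$. If $q\ell\ge1/2$, the two identities and (15) give

$$u(2\ell)\le u(\ell)+108\,q^2\ell a_\ell+12\,q\,e^{-q\ell/2}.$$

Let $L$ be a power of two. Iterate this inequality, starting from the largest power of two not exceeding $1/q$. The exponentials have a bounded sum, and $\sum\ell a_\ell\le2V(L)$ over the powers of two below $L$. Thus

$$\operatorname{Var}(T_I)\le C|I|\{q+q^2V(L)\}\tag{16}$$

whenever $|I|\le L$ is a power of two. Binary expansion of $|I|$ and Minkowski's inequality extend (16) to all $|I|\le L$.

*Step 3: the whole sample.* We may assume $t\ge1$. Choose a power of two $L$ with $tm_n\le L<2tm_n$. By (1), (2) and the monotonicity of $V(m)/m$,

$$nV(L)\le2t\,m_n^2,\qquad (n/L)\,a_L\le1/t.\tag{17}$$

Split $\{1,\dots,n\}$ into full blocks of length $L$ and one remainder. Let $Z$ be the centred sum over the odd full blocks, or over the even ones. By (14), (16) and (17), for real $y$,

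$$|1-\mathbb Ee^{\mathrm iyZ}|\le Cy^2(nq+tq^2m_n^2)+16/t.$$

Now use the truncation inequality
$$\mathbb P(|Z|>z)\le2\sup_{|y|\le2/z}|1-\mathbb Ee^{\mathrm iyZ}|$$
with $z=t(\sqrt N+N\rho_n)/3$. Since $nq\le C_0N$ and $qm_n\le C_0N\rho_n$, the right side is at most $C/t$.

The remainder has length at most $\min\{n,L\}$, so (16), (17) and Chebyshev's inequality give the same bound for it. Adding the three bounds proves the lemma. ∎

**Proof of Lemma 2.** Put $\pi_\ell=(a_{\ell-1}-a_\ell)/4$ for $\ell\ge1$, so that $\sum_{\ell>k}\pi_\ell=a_k/4$. Independently for all $j\in\mathbb Z$ and $\ell\ge1$, place a Poisson number of copies of the interval $\{j,\dots,j+\ell-1\}$, with mean $\pi_\ell/\ell$. Let $S_i=1$ if $i$ is covered, and $S_i=0$ otherwise. This defines $P$.

Define $P_m$ in the same way, after multiplying the means by $1-t_\ell$, where $t_\ell=\min\{1,\ell/m\}$.

Under any of these laws, the probability that some interval contains both $0$ and $k$ is at most $\sum_{\ell>k}\pi_\ell=a_k/4$. Deleting all such intervals makes $(S_i)_{i\le0}$ and $(S_i)_{i\ge k}$ independent. The deletion changes their joint law, and each marginal law, by at most $a_k/4$ in total variation. So the $\beta$-mixing coefficient is at most $3a_k/4$.

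*(a)* We have $\sum_\ell\pi_\ell t_\ell=V(m)/(4m)\le1/4$. Therefore

$$p=1-e^{-1/4},\qquad p_m=1-e^{-1/4+V(m)/(4m)},$$

and (a) follows from the mean value theorem.

*(b)* The likelihood ratio of a Poisson law of mean $\lambda(1-t)$ to one of mean $\lambda$ has second moment $e^{\lambda t^2}$ under the latter. Exactly $n+\ell-1$ intervals of length $\ell$ meet $\{1,\dots,n\}$. Since $t_\ell/\ell\le1/m$,

$$\sum_\ell(n+\ell-1)\frac{\pi_\ell}{\ell}t_\ell^2\le\Big(\frac nm+1\Big)\sum_\ell\pi_\ell t_\ell=\frac{(n+m)V(m)}{4m^2}.$$

By Jensen's inequality, passing from the Poisson counts to $(S_1,\dots,S_n)$ cannot increase the second moment.

*(c)* Under $P_m$ no interval has length $m$ or more. Hence $\operatorname{Cov}(S_0,S_k)$ vanishes for $k\ge m$, and its absolute value is at most $a_k$ otherwise. It follows that $\operatorname{Var}(\bar S_n)\le2V(m)/n$ under $P_m$.

Take $R=5000$ and $m=\lceil m_n/R\rceil$. For large $n$ we have $m\le2m_n/R$, and (2) gives

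$$\frac{V(m)}m\ge\frac{\rho_n}4,\qquad \frac R8\le\frac{nV(m)}{m^2}\le R^2.$$

Let $E=\{\bar S_n\le p-V(m)/(12m)\}$. By (a) and Chebyshev's inequality,
$$P_m(E^c)\le\frac{288\,m^2}{nV(m)}\le\frac12.$$
By (b) and the Cauchy–Schwarz inequality, $P(E)\ge e^{-R^2}/4$. Since $E\subset\{\bar S_n\le p-\rho_n/48\}$, this proves (c). ∎

**Proof of Lemma 3.** Choose an integer $J\ge n^2/\epsilon$, and call $\lfloor JU(u)\rfloor$ the cell of $u$. Let $\eta_0,\dots,\eta_{J-1}$ be independent and uniform on $[0,1)$. Put

$$U^\eta(u)=JU(u)+\eta_{\lfloor JU(u)\rfloor}\pmod 1,\qquad A=\{u:U^\eta(u)<p\}.$$

For every fixed $\eta$, the variable $U^\eta$ is uniform and independent of $d(x,\cdot)$ under $\mu$. Hence $\mu(A\mid D_1)=p$.

Given $S$ and $\eta$, the density of $(X_1,\dots,X_n)$ with respect to $\mu^{\otimes n}$ is

$$\prod_{i=1}^ng_{S_i}(U^\eta(u_i)),\qquad g_1=\frac{\mathbb 1_{[0,p)}}p,\quad g_0=\frac{\mathbb 1_{[p,1)}}{1-p}.$$

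If $p=0$, only $g_0$ occurs.

When $u_1,\dots,u_n$ lie in distinct cells, the $U^\eta(u_i)$ are independent and uniform as functions of $\eta$. The average of the density over $\eta$ is then exactly $1$. The two laws in the statement therefore agree on the event that the cells are distinct. This event has $\mu^{\otimes n}$-probability at least $1-n^2/J\ge1-\epsilon$, which proves the lemma. ∎
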